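# The Limits of Suffix Counts in Transformers' In-Context Learning of Variable-Order Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-tree weighting (CTW) predicts every sequence almost as well as the best small context tree. Zhou, Tian, and Diggavi implemented CTW of maximum order $D$ with $D+2$ transformer layers. They conjectured that the first two layers, which gather the counts of the suffixes of the current context, already suffice to approximate it. We show that they suffice on average and fail almost completely on individual sequences. Under the CTW prior, the two-layer construction can keep its cumulative excess loss over CTW bounded as the window length $N$ grows. In contrast, for polylogarithmic $D$, *every* predictor based on these counts has regret $N^{1-o(1)}$ against trees of polylogarithmic size. Here CTW has polylogarithmic regret and blind guessing has regret $O(N)$. The lower bound holds for every alphabet and every feed-forward network, even if all counts within a fixed distance of the suffix path are supplied. It therefore covers PPM, Kneser–Ney smoothing, and every other way of blending such counts. A third layer reduces the regret to $N^{1/2+o(1)}$.

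## 1 INTRODUCTION

Markov sources have become a standard test of in-context learning (ICL), because the optimal predictor is known and can be compared with what a transformer computes. For chains of fixed order, an induction head only has to count what followed the current context (Edelman et al., 2024; Rajaraman et al., 2024). A variable-order Markov chain (VOMC) also requires deciding how much of the context matters. The CTW algorithm (Willems et al., 1995) makes this decision by a recursion over the entire context tree.

Zhou et al. (2026) gave a transformer that computes CTW. Its first two layers collect the counts along the *suffix path*, that is, the counts of the suffixes of the current context. Its remaining $D$ layers bring in evidence from the rest of the tree. In their experiments, however, two layers did nearly as well as CTW. They conjectured that a feed-forward (FF) network can approximate the CTW blending weights from the suffix path alone.

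The same question arises in data compression. Prediction by partial matching (PPM; Cleary and Witten, 1984) and Kneser–Ney (KN) smoothing (Kneser and Ney, 1995) use counts on or next to the suffix path. They lack the main guarantee of CTW, which is small regret on every sequence. One might hope that a better blending formula, perhaps a learned one, would provide it. We prove that no such formula exists.

**Main Contributions.**

1. We prove the conjecture, in terms of loss, in the Bayesian setting where it was posed. The cumulative gap between the two-layer construction and CTW can be bounded independently of $N$ (Theorem 1).
2. Our main result is that every predictor using only counts near the suffix path has worst-case regret $N^{1-o(1)}$, in a regime where CTW has polylogarithmic regret (Theorem 2). The exponent is optimal. Hence there is a data distribution on which no training of the FF layer can close this gap (Corollary 1).
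3. We show that one more layer of suffix-matching heads gives regret $N^{1/2+o(1)}$ (Theorem 3).

**Notation:** The alphabet $\mathcal A$ has size $A\ge2$ and contains $0$ and $1$. We assume $N\ge 2$ and $D\ge1$, and write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown, and $h$ is the binary entropy. For a string, $|s|$ is its length. For a nonnegative vector, $|m|$ is the sum of its entries.

## 2 PRELIMINARIES

**Context Trees and Counts.** A context tree (CT) consists of a complete $A$-ary suffix tree $T$ and a distribution $p_s$ at each leaf $s$. The next symbol is drawn from $p_s$, where $s$ is the leaf that is a suffix of the past. Let $\mathcal C(D,S)$ be the set of CTs with depth at most $D$ and at most $S$ leaves.

Each sequence $x_1^N$ comes with a given initial context, on which all probabilities are conditioned. Write $s_{t,l}=x_{t-l+1}^t$. Let $n_{t,s}(b)$ be the number of positions $i\in[t]$ at which $x_i=b$ is immediately preceded by $s$. The Krichevsky–Trofimov (KT) estimate is
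$$\hat p_{t,s}(b)=\frac{n_{t,s}(b)+1/2}{|n_{t,s}|+A/2}.$$
On any $t\ge1$ symbols, the cumulative log-loss of sequential KT prediction exceeds that of the best fixed distribution by at most
$$\tfrac{A-1}{2}\log t+\log A \tag{1}$$
(Krichevsky and Trofimov, 1981; see Begleiter and El-Yaniv, 2006).

**Regret.** A predictor $Q$ outputs a distribution $Q_t$ for $x_{t+1}$, and $Q(x_1^N)=\prod_{t<N}Q_t(x_{t+1})$. Its regret is
$$\mathrm{Reg}_{D,S}(Q)=\sup_{P\in\mathcal C(D,S)}\ \max_{x:\,P(x_1^N)>0}\ \log\frac{P(x_1^N)}{Q(x_1^N)},$$
where the maximum includes the initial context.

**The CTW Algorithm.** The prior $\pi_{\rm CTW}$ grows a tree of depth at most $D$, stopping at each node with a fixed probability $\lambda\in(0,1)$. It then draws each $p_s$ from the Dirichlet$(1/2,\dots,1/2)$ law. CTW is the Bayes predictor for this prior. By (1) and the prior weight of the tree,
$$\mathrm{Reg}_{D,S}(\mathrm{CTW})=O(AS\log N). \tag{2}$$
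Let $l_t^*$ be the length of the true leaf at time $t$. Theorem 2 of Zhou et al. (2026) and its proof give
$$\mathrm{CTW}_t=\sum_{l=0}^D\Pr(l_t^*=l\mid x_1^t)\,\hat p_{t,s_{t,l}}. \tag{3}$$

**Local Predictors.** For an integer $R\ge0$, call $Q$ **$R$-local** if $Q_t$ is a function of $t$, the last $D+R$ symbols, and the count vectors
$$n_{t,\,w s_{t,l}},\qquad 0\le l\le D,\quad |w|\le R .$$
These are the counts at all nodes within distance $R$ of the suffix path. The function is arbitrary and may depend on $N$, $D$ and $A$.

With fixed hyperparameters, count-based PPM and Jelinek–Mercer and Witten–Bell interpolation are $0$-local. KN smoothing, including its continuation counts, is $1$-local.

**The Two-Layer Construction.** We use the transformer model of Zhou et al. (2026), with attention in its hard limit and FF layers that may compute any function of their input. Their Theorems 3 and 4 give two layers that place the following at position $t$:

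- the position and the last $D+1$ symbols;
- the forward statistics $n_{t,s}/|n_{t,s}|$, for every $s=s_{t,l}$;
- the backward statistics $(|n_{t,bs}|/|n_{t,s}|)_{b\in\mathcal A}$, for the same $s$.

Statistics of unseen suffixes are set to a fixed default. The counts $n_{t,s_{t,l}}$ are recovered by a telescoping product. So, as its FF layer varies, this construction realizes every function of the suffix-path counts, and every predictor that it realizes is $1$-local.

## 3 TWO LAYERS SUFFICE ON AVERAGE

Let $d_H^2(p,q)=\sum_b(\sqrt{p(b)}-\sqrt{q(b)})^2$ and $\tau_t=8A(D+\log(t+1))$. Following Lepski (1991), let $\hat l_t$ be the smallest $l$ such that
$$d_H^2(\hat p_{t,s_{t,l}},\hat p_{t,s_{t,j}})\le\frac{4\tau_t}{|n_{t,s_{t,j}}|+1}\qquad\text{for all } l\le j\le D. \tag{4}$$
The predictor $Q_t=\hat p_{t,s_{t,\hat l_t}}$ uses only the suffix-path counts.

**Theorem 1.** *This two-layer predictor has the following properties.*

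*(a) For every source $P\in\mathcal C(D,S)$,*
$$\mathbb E_P\log\frac{P(x_1^N)}{Q(x_1^N)}=O\big(AS(D+\log N)\log^2(AN)\big).$$

*(b) There are $C,\gamma>0$, depending only on $A$ and $D$, such that under $\pi_{\rm CTW}$,*
$$\sum_{t\ge n}\mathbb E\log\frac{\mathrm{CTW}_t(x_{t+1})}{Q_t(x_{t+1})}\le C(n+1)^{-\gamma}\qquad\text{for all }n\ge0 .$$

The proof is in Appendix B.1. Every summand in (b) is nonnegative. Thus, for fixed $A$ and $D$, all further layers together can save only a bounded number of nats, however long the window is. This agrees with the small gains from depth that Zhou et al. observed.

## 4 LOCAL PREDICTORS FAIL ON INDIVIDUAL SEQUENCES

### 4.1 A Nearly Linear Lower Bound

Guarantee (2) does not assume that a VOMC generated the data. No local predictor comes close to it.

**Theorem 2.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $K\ge2$ be a power of two, and suppose that $D\ge C_0K(R+1)\log N$. Then every $R$-local predictor $Q$ satisfies*
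$$\mathrm{Reg}_{D,\,9AD^3}(Q)\ \ge\ c_0\,\frac{N^{1-12/\log_2K}}{D^{16}}-D .$$

The proof is in Appendix B.2. For fixed $A$ and $R$ and large $N$, the theorem gives the following.

| Maximum order $D$ | Regret of every $R$-local predictor | Regret of CTW |
|---|---|---|
| $\lceil C_\varepsilon\log N\rceil$ | at least $N^{1-\varepsilon}$ | $O(\log^4N)$ |
| $\lceil\log^2N\rceil$ | at least $N^{1-O(1/\log\log N)}$ | $O(\log^7N)$ |

The uniform predictor has regret at most $N\log A$, so the exponent cannot be improved. In both rows, Theorem 1(a) gives polylogarithmic *expected* redundancy for the same class of trees.

A single distribution is hard for all local predictors at once.

**Corollary 1.** *Fix $A$ and $R$, and let $D=\lceil\log^2N\rceil$. There is a distribution on sequences under which the expected log-loss of every $R$-local predictor with positive probabilities exceeds that of CTW by at least $N^{1-O(1/\log\log N)}$.*

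This applies in particular to the two-layer construction with its FF layer trained to optimality on that distribution. The $(D+2)$-layer construction beats it without any training.

### 4.2 Interpreting the Lower Bound

The proof has four steps.

1. A predictor that ignores the order of past observations and has small regret must have a *potential*: its losses are close to the increments of a single function of the counts. This function assigns a *gain* to each pattern in the data.
2. Adding data that carry no pattern cannot increase the gain. Informally, an adversary could otherwise create a pattern, add such data, and cancel the pattern, taking back more than the predictor had earned.
3. For a local predictor, the gain is approximately a sum of separate contributions from the splits of the tree.
4. By the last two steps, the gain from one pattern is at most the total gain from $K$ similar patterns, each supported by $1/K$ as much data. Iterating reaches patterns with almost no data, from which nothing can be gained. So nothing is gained even from a pattern that occupies a large part of the sequence, although a small tree exploits it.

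CTW has an exact potential, the negative logarithm of its mixture probability. It escapes at the third step, since its recursion lets evidence deep in a subtree change the weights of all the splits above it.

### 4.3 The Effect of a Third Layer

A predictor can also escape by using the order of the observations. At time $t$, let the *cell* be the shortest suffix $s_{t,l}$, $l\le D$, with $|n_{t,s_{t,l}}|<\lceil\sqrt N\rceil$. If there is none, let it be $s_{t,D}$. Predict by the KT rule, using only those earlier symbols that were predicted in the same cell. This is a log-loss variant of the algorithm of Ziv and Merhav (2007).

**Theorem 3.** *A three-layer transformer with $O(D)$ heads per layer computes this predictor. For every $S$, its regret is $O\big((A^2D\log N+S\log A)\sqrt N\big)$.*

The proof is in Appendix B.3. In both regimes of the table, one more layer lowers the regret to $N^{1/2+o(1)}$.

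## 5 CONCLUSION

Suffix-path counts are enough to track CTW on data drawn from its prior. No rule for blending them has worst-case regret that is polynomially better than blind guessing. Experiments on random VOMCs therefore cannot reveal the largest benefit of the upper layers in the CTW construction.

The lower bound is asymptotic and says nothing about small orders such as $D=5$. It also does not cover every two-layer transformer, since a second layer may weight observations by position or match non-contiguous parts of the context. The optimal regret of such networks is left open.

# Supplementary Materials

## A Related Work

Grau-Moya et al. (2024) and Zhou et al. (2026) found that trained networks approach CTW on random tree sources. Feder and Urbanke (2026) compare transformers with Bayes predictors when contexts share structure, and observe that hidden structure needs more layers and training. D'Angelo et al. (2026) show that soft induction heads perform a form of interpolation smoothing. Their heads also count non-contiguous matches, so they are not local in our sense. Mohri et al. (2026) prove regret limitations for next-token models with a bounded window. Our predictors aggregate the entire past, and their maximum order is at least that of the competing trees.

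Selecting a context by comparing counts goes back to Rissanen (1983). Weinberger et al. (1995) obtained asymptotically optimal redundancy for fixed tree sources in this way, and Oliveira (2015) gave adaptive finite-sample estimators. Theorem 1 uses the methods of this literature. What it adds is the summable gap to CTW under the prior.

Ziv and Merhav (2007) compete with context trees on individual sequences by a rule that looks only along the suffix path. Their statistics record when each context was in use, so they depend on the order of the data. Theorem 2 shows that plain counts cannot replace them. We know of no earlier lower bound for the class of all local predictors.

The potential in Lemma 2 is a longest-path construction, as in Rockafellar (1966). Foster et al. (2018) relate achievable regret bounds to potential functions of sufficient statistics, whereas we extract a potential from a given restricted predictor. That order-independence and locality together constrain a predictor is familiar from Johnson's sufficientness postulate (Zabell, 1982). The contrasts in Appendix B.2.4 are unbalanced Haar functions (Girardi and Sweldens, 1997), and Poissonization is a standard device.

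## B Proofs of the Theorems

### B.1 Average-Case Performance of Two Layers

*Proof of Theorem 1.* We use the inequality
$$\mathrm{KL}(p\|q)\le\big(2+\log\max_b p(b)/q(b)\big)\,d_H^2(p,q) \tag{5}$$
of Birgé and Massart (1998). Every KT estimate at time $t$ has entries at least $1/(2t+A)$.

**A good event.** Fix the CT. Let $v$, with $|v|\le D$, have a leaf $s$ as a suffix. Consider the symbols that followed $v$. The ratio of their KT probability to their $p_s$-probability is a nonnegative supermartingale starting at $1$. Apply Markov's inequality and (1), and take a union bound over at most $A^{D+1}$ strings. With probability at least $1-(t+1)^{-2}$, every such $v$ that has occurred satisfies
$$|n_{t,v}|\,\mathrm{KL}\Big(\frac{n_{t,v}}{|n_{t,v}|}\,\Big\|\,p_s\Big)\le\frac{A+3}2\log(t+1)+(D+2)\log A\le2A\log(t+1)+\tfrac32AD .$$
Call this event $\Omega_t$.

The quantity $d_H^2$ is at most the KL divergence and at most the $\ell_1$ distance. The empirical distribution is within $\ell_1$ distance $A/(|n_{t,v}|+1)$ of $\hat p_{t,v}$. So on $\Omega_t$, the triangle inequality for $d_H$ gives
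$$d_H^2(\hat p_{t,v},p_s)\le\tau_t/(|n_{t,v}|+1).$$
This also holds when $|n_{t,v}|=0$.

Let $s=s_{t,l_t^*}$ and $k_t=|n_{t,s}|+1$. Counts are nonincreasing along the suffix path, so on $\Omega_t$ the length $l_t^*$ passes test (4). Hence, on $\Omega_t$,
$$\hat l_t\le l_t^*,\qquad d_H^2(\hat p_{t,s},Q_t)\le4\tau_t/k_t,\qquad d_H^2(p_s,Q_t)\le9\tau_t/k_t. \tag{6}$$
Summing over the visits to each leaf gives, for every sequence,
$$\sum_{t<N}1/k_t\le S(1+\log N). \tag{7}$$

**Part (a).** The redundancy equals $\sum_{t<N}\mathbb E\,\mathrm{KL}(p_{s_{t,l_t^*}}\|Q_t)$. On $\Omega_t$ use (5)–(7). The complements contribute at most $\sum_t(t+1)^{-2}\log(2t+A)=O(\log A)$.

**Part (b).** Constants now depend on $A$ and $D$. By (3) and convexity, the summand at time $t$ is
$$\mathbb E\,\mathrm{KL}(\mathrm{CTW}_t\|Q_t)\le\mathbb E\,\mathrm{KL}(\hat p_{t,s_{t,l_t^*}}\|Q_t).$$
The last divergence vanishes when $\hat l_t=l_t^*$. Let $B_n$ be the event that $\hat l_t<l_t^*$ for some $t\in[n,2n)$. By (5)–(7), the summands in this range add up to at most $C\log^3(2n)\,(\Pr(B_n)+1/n)$. Summing over dyadic ranges, it suffices to prove $\Pr(B_n)\le Cn^{-\gamma'}$ for some $\gamma'>0$. There are finitely many trees, so we fix $T$.

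Almost surely all transition probabilities are positive. Let $\bar p_v$ be the stationary law of the symbol following $v$. Let $\eta$ be the minimum of all $p_s(b)$ and all $|\bar p_v(0)-p_s(0)|$, where $s$ is a leaf and $v$ is a proper suffix of $s$.

Each difference $\bar p_v(0)-p_s(0)$ is a rational function of the parameters. It is not identically zero. Indeed, $\bar p_v$ is a strictly positive mixture of at least two leaf distributions, so the difference is negative when $p_s(0)$ exceeds the corresponding entry of every other leaf. If the difference is at most $\varepsilon$ in absolute value, its numerator is at most $C\varepsilon$. For a nonconstant polynomial $f$ on a convex body, the set $\{|f|\le\varepsilon\}$ has volume $O(\varepsilon^{1/\deg f})$ (Carbery and Wright, 2001). The prior density lies in $L^{3/2}$. Hölder's inequality therefore gives $\Pr(\eta\le\varepsilon)\le C\varepsilon^{\gamma''}$ for some $\gamma''>0$.

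Put $\beta=n^{-1/20}$. Outside a set of parameters of polynomially small probability, $\eta^{D+1}\ge\beta$. Fix such parameters. From any two pasts, the next $D+1$ symbols can be coupled to agree with probability at least $\beta$, and the sequences can then be kept equal. So the count of any word of length at most $D+1$ has Doob martingale increments $O(1/\beta)$, and its mean is within $O(1/\beta)$ of its stationary mean.

By Azuma's inequality, with probability at least $1-Cn\exp(-n^{2/5}/C)$, all these counts are within $O(n^{3/4})$ of their stationary means for all $t\in[n,2n)$. For large $n$ and all $|v|\le D$, it follows that $|n_{t,v}|\ge n\beta/2$ and $\|\hat p_{t,v}-\bar p_v\|_\infty=O(n^{-1/5})$. If $v$ is a proper suffix of a leaf $s$, then
$$d_H^2(\hat p_{t,v},\hat p_{t,s})\ge\beta^2/16>4\tau_t/(|n_{t,s}|+1).$$
Thus every $l<l_t^*$ fails test (4), and $B_n$ does not occur. ∎

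### B.2 The Lower Bound for Local Predictors

We prove Theorem 2. Let $Q$ be $R$-local and put $r=\mathrm{Reg}_{D,9AD^3}(Q)$. We may assume that $r<\infty$. Then $Q\ge e^{-r}P$ on sequences of length $N$, for every $P\in\mathcal C(D,9AD^3)$. Summing over continuations extends this inequality to shorter sequences. In particular $r\ge0$, and taking $P$ uniform shows that all losses of $Q$ are finite.

We may also assume $N\ge D^{17}$, since otherwise the claim is trivial for $c_0\le1$. Put
$$\rho=r+D,\qquad J=\lceil2\log N/\log K\rceil,\qquad L=(J+1)K+1 .$$
From here on, $C$ denotes absolute constants.

#### B.2.1 Records

A *record* is a triple $e=(c,a,y)$ with a *level* $c\in[L]$, an *address* $a\in[K]^J$, and a *label* $y\in\{0,1\}$. Let $\kappa=\lceil\log_2D\rceil$ and $g=R+2\kappa+5$. Write $a$ as $J\log_2K$ bits, and cut them into chunks $a^{(1)},\dots,a^{(q)}$ of $\kappa$ bits, the last possibly shorter. Define the *headers* $\chi_i=0\,1^{\kappa+1}\,0\,\langle i\rangle\,0$, where $\langle i\rangle$ is $i$ written in $\kappa$ bits. With $\bar y=1-y$, the record is encoded as
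$$\chi_0\ \underbrace{0^{\,g+(L-c)(R+1)}\,1\,0^{\,g+c(R+1)}}_{\text{level field}}\ \chi_1a^{(1)}\cdots\chi_qa^{(q)}\,\chi_{q+1}\ \underbrace{1^g\,y\,\bar y\,1^g}_{\text{label field}}\ \underbrace{\chi_{q+2}\,\chi_{q+3}\cdots}_{\text{padding}} .$$

The part before the padding has length $O(K(R+1)\log N)$. This is at most $D$ when $C_0$ is large, and in particular $L,R\le D$. We give the padding a length between $2D$ and $3D$. All records then have the same length, at most $4D$, and contain fewer than $D$ headers. The pattern $0\,1^{\kappa+1}\,0$ occurs only at the start of a header, so a complete header determines its position in the record.

We consider concatenations of records, with the end of the padding as the initial context. Let $n_0\ge N/(8D)$ be the number of whole records that fit in the window.

Every word counted by $Q$ has length at most $2D+1$. Because of the padding, the number of its occurrences that end in a given record depends only on that record. Hence the losses of $Q$ on the next record depend on the past only through the vector $\nu=(\nu_e)$ of record counts. Define

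- $\ell^{\rm d}(\nu;c,a)$, the total loss on the symbols before the label field;
- $\ell^{\rm y}(\nu;c,a,y)$, the loss on the symbol $y$.

We discard the remaining losses, which are nonnegative. For $|\nu|\ge n_0$, set $\ell^{\rm d}=\log(LK^J)$ and $\ell^{\rm y}=\log2$. Their sum is then at most $D$. For every $\nu$,
$$\sum_{c,a}e^{-\ell^{\rm d}(\nu;c,a)}\le1,\qquad\sum_ye^{-\ell^{\rm y}(\nu;c,a,y)}\le1. \tag{8}$$

A *design* is a nonzero array of masses $m_{c,a}\ge0$. It is *admissible for* an address $u$ if $|m|\le n_0/4$ and $m_{c,a}$ depends only on $c$ and on the number of leading bits that $a$ shares with $u$. A design and label means $\theta_{c,a}\in(0,1)$ define an intensity $\xi=\xi(m,\theta)$ by
$$\xi_{c,a,1}=m_{c,a}\theta_{c,a},\qquad\xi_{c,a,0}=m_{c,a}(1-\theta_{c,a}).$$
We say that $\theta$ is *constant off $u$* if it takes a single value on all $(c,a)$ with $a\ne u$.

**Lemma 1.**

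*(i) The loss $\ell^{\rm d}(\nu;c,a)$ depends on $\nu$ only through the sums $\nu_{c',a',0}+\nu_{c',a',1}$.*

*(ii) The loss $\ell^{\rm y}(\nu;c,a,y)$ depends on $\nu$ only through the following quantities, for $y'\in\{0,1\}$:*
$$\sum_{c'}\nu_{c',a',y'}\ \ (a'\ne a),\qquad\nu_{c',a,y'}\ \ (c'\le c),\qquad\sum_{c'>c}\nu_{c',a,y'} .$$

*(iii) If $m$ is admissible for $u$ and $\theta$ is constant off $u$, then a CT in $\mathcal C(D,9AD^3)$ generates i.i.d. records with law $\xi(m,\theta)/|m|$.*

*Proof.* We use one observation about runs. Suppose a word does not contain $b^g$, where $b$ is a bit. Then its number of occurrences in a string is unchanged when length is moved from one run of $b$ to another, provided both runs keep length at least $g$. Indeed, a power of $b$ gains in one run as many occurrences as it loses in the other. Any other such word meets these runs only in a prefix or a suffix shorter than $g$.

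The words counted by $Q$ have the form $wsb$, where $|w|\le R$, $b$ is a symbol, and $s$ is a suffix of the past with $|s|\le D$.

(i) Before the label field, the runs of ones in $s$ have length at most $\kappa+1$. So $wsb$ does not contain $1^g$. Changing the label of an earlier record only moves length between two long runs of ones, and therefore does not change the count of $wsb$.

(ii) Suppose first that $s$ does not reach back to the level field. Its runs of zeros have length at most $2\kappa+3$, so $wsb$ does not contain $0^g$. Its count in a record $(c',a',y')$ is then independent of $c'$.

Otherwise $s$ contains $\chi_1$ and the whole address. Every occurrence of $wsb$ then ends at the label of a record with address $a$. If $s$ contains the $1$ of the level field, that record must have level $c$. If not, $ws$ covers at most $g+c(R+1)+R$ symbols before $\chi_1$, and these are all zero at every level $c'>c$. In both cases the count is the same for all $c'>c$.

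(iii) Make a list of strings of two kinds.

- For each position in each record, take the string from the start of the last complete header up to that position. It meets at most one field or address chunk, so there are at most $4D\cdot2D$ such strings.
- Take all prefixes of records with address $u$ that end before $y$. There are at most $D^2$.

All listed strings have length at most $D$. Let their proper suffixes be the internal nodes of a tree. This tree has depth at most $D$ and at most $9AD^3$ leaves. If the past ends in a listed string, then so does its leaf.

The leaf therefore determines the position in the record and the written part of the current field. Before $y$, it also determines whether the address so far agrees with $u$, and if so it determines the whole record so far. After a disagreement, the remaining address bits are uniform and the label has the common mean. Thus the law of the next symbol is a function of the leaf. ∎

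#### B.2.2 A Potential Function

For $\xi=\xi(m,\theta)$, let $\bar\theta$ be the $m$-weighted mean of $\theta$, and put $H^{\rm d}(m)=\sum m_{c,a}\log(|m|/m_{c,a})$. Define
$$H(\xi)=H^{\rm d}(m)+\sum_{c,a}m_{c,a}h(\theta_{c,a}),\qquad H_0(\xi)=H^{\rm d}(m)+|m|\,h(\bar\theta).$$
Thus $H(\xi)=\sum_e\xi_e\log(|\xi|/\xi_e)$ is the ideal code length, and $H_0$ is the code length with a single label mean. Writing KL for the divergence between Bernoulli laws, we have, for every $\mu$,
$$H_0-H=\sum m_{c,a}\mathrm{KL}(\theta_{c,a}\|\bar\theta)\le\sum m_{c,a}\mathrm{KL}(\theta_{c,a}\|\mu). \tag{9}$$

Let $\mathbb E_\xi$ denote expectation over independent $\nu_e\sim\mathrm{Poisson}(\xi_e)$. Define the averaged losses
$$\bar\ell^{\rm d}_e(\xi)=\int_1^2\mathbb E_{t\xi}\,\ell^{\rm d}(\nu;c,a)\,dt,\qquad\bar\ell^{\rm y}_e(\xi)=\int_1^2\mathbb E_{t\xi}\,\ell^{\rm y}(\nu;c,a,y)\,dt .$$
By (8) and Gibbs' inequality, the label excess
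$$X_{c,a}=\theta_{c,a}\,\bar\ell^{\rm y}_{c,a,1}+(1-\theta_{c,a})\,\bar\ell^{\rm y}_{c,a,0}-h(\theta_{c,a})$$
is nonnegative, and $\sum_e\xi_e\bar\ell^{\rm d}_e\ge H^{\rm d}(m)$.

**Lemma 2.** *There is a smooth function $F(\xi)$ whose slacks $\sigma_e=\partial_eF-\bar\ell^{\rm d}_e-\bar\ell^{\rm y}_e$ are all nonnegative. If $m$ is admissible for $u$, then*
$$H\le F\le H_0+\rho, \tag{10}$$
$$\sum_e\xi_e\sigma_e+\sum_{c,a}m_{c,a}X_{c,a}\le\rho+2(H_0-H). \tag{11}$$
*If in addition $\theta$ is constant off $u$, then $F\le H+\rho$.*

*Proof.* Write $\ell=\ell^{\rm d}+\ell^{\rm y}$. Let $V(\nu)$ be the largest total loss $\ell$ over all orderings of the records counted by $\nu$. Then $V(0)=0$, $V$ grows at most linearly, and
$$V(\nu+\mathbf 1_e)-V(\nu)\ge\ell(\nu;e).$$
The function $U(\xi)=\mathbb E_\xi V(\nu)$ is smooth, with $\partial_eU(\xi)=\mathbb E_\xi[V(\nu+\mathbf 1_e)-V(\nu)]$. Set
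$$F(\xi)=\int_1^2U(t\xi)\,\frac{dt}t .$$
Then $\partial_eF(\xi)=\int_1^2(\partial_eU)(t\xi)\,dt$, so $\sigma_e\ge0$. Integrating along a ray and using (8) gives
$$U(t\xi)\ge\int_0^t\sum_e\xi_e\,\mathbb E_{s\xi}\,\ell(\nu;e)\,ds\ge tH(\xi). \tag{12}$$

Let $\pi$ be a law on records covered by Lemma 1(iii). Apply the regret bound to the first $\min(|\nu|,n_0)$ records of any ordering. This gives
$$V(\nu)\le r+\sum_e\nu_e\log(1/\pi_e)+D\,(|\nu|-n_0)_+ .$$
A Poisson variable $Z$ with mean $\Lambda\le n_0/2$ satisfies $\mathbb E(Z-n_0)_+\le\mathbb E(Z-\Lambda)^2/(n_0-\Lambda)\le1$. Taking $\pi=\xi(m,\bar\theta)/|m|$, we obtain $U(t\xi)\le tH_0(\xi)+\rho$ for $t\le2$. If $\theta$ is constant off $u$, the choice $\pi=\xi/|m|$ gives the same bound with $H$ in place of $H_0$. Integration proves the bounds on $F$.

Finally,
$$\sum_e\xi_e\,\partial_eF(\xi)=U(2\xi)-U(\xi)\le2H_0+\rho-H .$$
The left side is at least $H+\sum_e\xi_e\sigma_e+\sum m_{c,a}X_{c,a}$, which proves (11). ∎

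#### B.2.3 Two Properties of the Gain

Fix $0<\Delta\le1/50$, to be chosen later, and put
$$\varepsilon=\Delta^3N+\rho\log N .$$
A *pattern* is a real array $z=(z_{c,a})$. For an admissible design $m$, its *gain* is
$$\Psi_m(z)=3\int_{1/3}^{2/3}(H_0-F)\big(\xi(m,\mu+z)\big)\,d\mu .$$
Entries of $z$ with zero mass do not affect the gain. By (10),
$$\Psi_m(z)\ge-\rho,\qquad|\Psi_m(0)|\le\rho. \tag{13}$$
Call $z$ *balanced* if $\sum_cm_{c,a}z_{c,a}=0$ for every $a$. Adding a balanced pattern to the label means does not change $H_0$. A *branch* is a set $\{c,\dots,L\}\times\mathcal G$, where $\mathcal G$ is a set of addresses.

**Lemma 3 (Additivity).** *Let $m$ be admissible and $\|z\|_\infty,\|z'\|_\infty\le\Delta$. Suppose that $z$ is balanced and vanishes outside a branch $\mathcal B$, and that $z'$ is constant on $\mathcal B$. Then*
$$|\Psi_m(z+z')-\Psi_m(z)-\Psi_m(z')|\le C\varepsilon .$$

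*Proof.* The design is fixed, so we regard $F$ and $H_0$ as functions of $\theta$. Put
$$\Gamma(\theta)=F(\theta)-F(\theta+z)=(H_0-F)(\theta+z)-(H_0-F)(\theta).$$
Write $z'=\alpha+\varphi$, where $\alpha$ is the value of $z'$ on $\mathcal B$. Then $\varphi$ vanishes on $\mathcal B$ and $\|\varphi\|_\infty\le2\Delta$. All label means below are within $4\Delta$ of some $\mu\in[1/3,2/3]$. They lie in $[1/4,3/4]$, and (9) gives $H_0-H\le C\Delta^2N$.

Let $\theta_s=\mu+\alpha+s\varphi$ for $s\in[0,1]$, and let $F'_{c,a}=\partial_{c,a,1}F-\partial_{c,a,0}F$. Then
$$\frac d{ds}\Gamma(\theta_s)=\sum_{(c,a)\notin\mathcal B}m_{c,a}\varphi_{c,a}\big[F'_{c,a}(\theta_s)-F'_{c,a}(\theta_s+z)\big].$$
Substitute $\partial_eF=\bar\ell^{\rm d}_e+\bar\ell^{\rm y}_e+\sigma_e$. The terms $\bar\ell^{\rm d}$ cancel because they do not depend on $y$.

The terms $\bar\ell^{\rm y}$ also cancel. For $(c,a)\notin\mathcal B$, the quantities in Lemma 1(ii) are sums over disjoint sets of records, so they are independent Poisson variables. Each sum concerns one address, and includes either all or none of the levels that $\mathcal B$ contains at that address. Since $z$ is balanced, their means are the same under $\theta_s$ and $\theta_s+z$.

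Only the slacks remain. We have $|m_{c,a}\varphi_{c,a}|\le8\Delta\,\xi_{c,a,y}$ at both intensities, so (11) gives
$$|\Gamma(\mu+z')-\Gamma(\mu+\alpha)|\le C\Delta(\rho+\Delta^2N).$$

By (10), $|\Gamma|\le\rho+C\Delta^2N$ at constant label means. Shifting the interval of integration by $\alpha$ therefore changes the average of $\Gamma(\mu)$ by at most $C\Delta(\rho+\Delta^2N)$. The averages of $\Gamma(\mu+z')$ and $\Gamma(\mu)$ are $\Psi_m(z+z')-\Psi_m(z')$ and $\Psi_m(z)-\Psi_m(0)$. The lemma now follows from (13). ∎

**Lemma 4 (Monotonicity).** *Let $m\le m'$ be admissible for the same address. Suppose that $z$ is balanced, $\|z\|_\infty\le\Delta$, and $z$ vanishes wherever $m\ne m'$. Then*
$$\Psi_{m'}(z)\le\Psi_m(z)+C\varepsilon .$$

*Proof.* Fix $\mu$, and let $m_s=m+s(m'-m)$. Put $\xi_s=\xi(m_s,\mu+z)$ and $\xi_s^\circ=\xi(m_s,\mu)$. Both paths have velocity $\gamma=\xi(m'-m,\mu)$, and $H_0(\xi_s)=H_0(\xi_s^\circ)=H(\xi_s^\circ)$.

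By Lemma 1(i), $\bar\ell^{\rm d}_e(\xi_s)=\bar\ell^{\rm d}_e(\xi_s^\circ)$. Gibbs' inequality and $\sigma_e\ge0$ then give
$$\frac d{ds}F(\xi_s)\ge\sum_e\gamma_e\,\bar\ell^{\rm d}_e(\xi_s^\circ)+|\gamma|\,h(\mu).$$
Since $s\gamma\le\xi_s^\circ$, inequality (11) at $\xi_s^\circ$ gives
$$\frac d{ds}F(\xi_s^\circ)\le\sum_e\gamma_e\,\bar\ell^{\rm d}_e(\xi_s^\circ)+|\gamma|\,h(\mu)+\frac\rho s .$$
Integrate from $s_0=N^{-3}$ to $1$. On $[0,s_0]$, use that $F$ is nondecreasing in every coordinate. With (10), this yields
$$F(\xi_1)-F(\xi_0)\ge H(\xi_1^\circ)-H(\xi_{s_0}^\circ)-\rho-3\rho\log N .$$

The mass added on $[0,s_0]$ is some $\omega\le N^{-2}$. By the bound on the entropy of a mixture, it raises $H$ by at most $\omega\log(2LK^J)+\omega\log(eN/\omega)\le C$. Hence
$$(H_0-F)(\xi_1)\le(H_0-F)(\xi_0)+C\rho\log N .$$
Averaging over $\mu$ completes the proof. ∎

#### B.2.4 A Recursion over Scales

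Put $M=n_0/(4(J+1)L)$, so that $M\ge N/(32D^3)$. Let $w_j=MK^{j-J}$ for $j\ge-1$. For $v\in[K]^j$, let $\mathcal G_v$ be the set of addresses beginning with $v$. For $K<c\le L$, define a design $m^{v,c}$ as follows.

- If $a$ shares exactly $i<j$ leading digits with $v$, every level at $a$ has mass $w_i$.
- If $a\in\mathcal G_v$, the levels smaller than $c$ have mass $w_{j-1}$, level $c$ has mass $w_j$, and the larger levels have mass $0$.

Its total mass is at most $(J+1)LM=n_0/4$, so it is admissible for every $u\in\mathcal G_v$.

Let $z^{v,c}$ equal $+1$ on $\{c\}\times\mathcal G_v$, equal $-1$ on $\{c-K,\dots,c-1\}\times\mathcal G_v$, and vanish elsewhere. It is balanced because $w_j=Kw_{j-1}$. Write
$$E(v,c,\delta)=\Psi_{m^{v,c}}(\delta z^{v,c}).$$

**Lemma 5.** *Let $1\le j\le J$, $v'\in[K]^{j-1}$, $2K<c\le L$, and $|\delta|\le\Delta/4$. Put $\delta_i=-2K\delta/(K+i-1)$. Then*
$$\sum_{b\in[K]}E(v'b,c,\delta)\le\sum_{i=1}^KE(v',c-i,\delta_i)+CK^3\varepsilon .$$

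*Proof.* Fix $v=v'b$. We first describe a decomposition. Consider a design and a balanced pattern $z$ supported on $[L]\times\mathcal G_v$, both depending only on the level there. Assume that $c$ is the largest level with positive mass on $\mathcal G_v$. Let $\bar z_l$ be the weighted mean of $z$ over the levels $l,\dots,L$.

For $l<c$, define the *contrast* $\zeta_l$ on $[L]\times\mathcal G_v$ to be $z_l-\bar z_l$ at level $l$ and $\bar z_{l+1}-\bar z_l$ at all larger levels. It is zero everywhere else. It is balanced, and is determined by its *amplitude* $z_l-\bar z_{l+1}$ and the masses of the levels $l,\dots,L$.

The contrasts sum to $z$ wherever the mass is positive. The sum $\sum_{l'>l}\zeta_{l'}$ is balanced and supported on the branch $\{l+1,\dots,L\}\times\mathcal G_v$, where $\zeta_l$ is constant. All the contrasts and all these partial sums have sup norm at most $2\|z\|_\infty$. So if $\|z\|_\infty\le\Delta/2$ and at most $K+1$ contrasts are nonzero, repeated use of Lemma 3 gives
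$$\Big|\Psi(z)-\sum_{l:\,\zeta_l\ne0}\Psi(\zeta_l)\Big|\le CK\varepsilon. \tag{14}$$

*Step 1: decompose.* Under $m^{v,c}$, the pattern $\delta z^{v,c}$ has contrasts only at the levels $c-i$, $i\in[K]$. Their amplitudes are
$$-\delta-\delta\,\frac{K-i+1}{K+i-1}=\delta_i .$$
Hence $E(v,c,\delta)\le\sum_i\Psi_{m^{v,c}}(\zeta_{c-i})+CK\varepsilon$.

*Step 2: remove mass outside the contrast.* Fix $i$ and put $c'=c-i$. Let $\tilde m$ equal $m^{v,c}$ on $\{c'+1,\dots,L\}\times\mathcal G_v$ and equal $m^{v',c'}$ elsewhere. Then
$$m^{v',c'}\le\tilde m\le m^{v,c},$$
and all three designs are admissible for any $u\in\mathcal G_v$. The designs $\tilde m$ and $m^{v,c}$ agree on $\{c',\dots,L\}\times\mathcal G_v$, since both give mass $w_{j-1}$ to level $c'$ there. Lemma 4 gives
$$\Psi_{m^{v,c}}(\zeta_{c'})\le\Psi_{\tilde m}(\zeta_{c'})+C\varepsilon .$$

*Step 3: complete the contrast to a pattern.* Let $\tilde z_b$ be the restriction of $\delta_iz^{v',c'}$ to the addresses in $\mathcal G_v$. Under $\tilde m$ it is balanced. Its contrast at $c'$ has amplitude $\delta_i$, so this contrast is exactly $\zeta_{c'}$. Its only other contrasts are at the levels $c'-K,\dots,c'-1$, and by (13) each has gain at least $-\rho$. Thus (14) gives
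$$\Psi_{\tilde m}(\zeta_{c'})\le\Psi_{\tilde m}(\tilde z_b)+CK\varepsilon .$$

*Step 4: remove the larger levels.* The pattern $\tilde z_b$ vanishes wherever $\tilde m\ne m^{v',c'}$. By Lemma 4,
$$\Psi_{\tilde m}(\tilde z_b)\le\Psi_{m^{v',c'}}(\tilde z_b)+C\varepsilon .$$

*Step 5: sum over $b$.* The design $m^{v',c'}$ does not depend on $b$. The patterns $\tilde z_b$ are balanced, are supported on the disjoint branches $[L]\times\mathcal G_{v'b}$, and sum to $\delta_iz^{v',c'}$. By Lemma 3,
$$\sum_b\Psi_{m^{v',c'}}(\tilde z_b)\le E(v',c',\delta_i)+CK\varepsilon .$$
Adding these inequalities over $i$ and $b$ proves the lemma. ∎

#### B.2.5 Completing the Proof

*Proof of Theorem 2.* Let $\delta_*=2^{-J-1}\Delta$. For $0\le j\le J$, define
$$E_j=\sup_{(j+1)K<c\le L,\ \ |\delta|\le2^{J-j}\delta_*}\ K^{-j}\sum_{v\in[K]^j}\big[E(v,c,\delta)+E(v,c,-\delta)\big].$$
Since $|\delta_i|\le2|\delta|$, Lemma 5 gives $E_j\le E_{j-1}+CK^2\varepsilon$. Therefore
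$$E_J\le E_0+CJK^2\varepsilon. \tag{15}$$

**The gain at scale $J$ is large.** Here $\mathcal G_v$ consists of one address $u$, and the label means are constant off $u$. Lemma 2, identity (9), and Pinsker's inequality give
$$H_0-F\ge M\,\mathrm{KL}(\mu+\delta_*\|\mu)+M\,\mathrm{KL}(\mu-\delta_*\|\mu)-\rho\ge4M\delta_*^2-\rho .$$
Hence $E_J\ge8M\delta_*^2-2\rho$.

**The gain at scale $0$ is small.** Let $v$ be empty, $m=m^{v,c}$, and $\xi^\pm=\xi(m,\mu\pm\delta z^{v,c})$. Each address has total mass at most $LMK^{-J}\le LM/N^2$. So under $s\xi^\pm$ with $s\le2$, the event that $\nu$ contains no record with a given address $a$ has probability at least $1-1/N$.

This probability is the same for both signs. Conditionally on the event, the quantities in Lemma 1(ii) also have the same law for both signs, because the pattern is balanced. The two label means at any $(c',a)$ average to $\mu$. By (8) and nonnegativity of the losses,
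$$\sum_\pm\sum_y\xi^\pm_{c',a,y}\,\mathbb E_{s\xi^\pm}\,\ell^{\rm y}(\nu;c',a,y)\ge2\,m_{c',a}\,h(\mu)\,(1-1/N).$$
Sum over $(c',a)$, add the losses $\ell^{\rm d}$, and apply the first inequality in (12). This gives $F(\xi^+)+F(\xi^-)\ge H_0(\xi^+)+H_0(\xi^-)-1$. Hence $E_0\le1$.

**Choice of $\delta_*$.** Insert both bounds in (15), and use $JK^2\le D^2$ and $\log N\le D$. For an absolute constant $C_1\ge50$,
$$\frac{\delta_*^2N}{D^3}\le C_1D^2\big(8^J\delta_*^3N+\rho D\big).$$
Choose $\delta_*=8^{-J}/(2C_1D^5)$. Then $\Delta\le1/50$, and the first term on the right is half of the left side. Therefore
$$\rho\ge\frac{64^{-J}N}{8C_1^3D^{16}} .$$
Finally, $64^J\le64\,N^{12/\log_2K}$ and $r=\rho-D$. ∎

*Proof of Corollary 1.* Take the largest $K$ allowed by Theorem 2, so that $K=\Theta(\log N)$. Let $B$ be the resulting lower bound minus the regret (2) of CTW. Then $B\ge N^{1-O(1/\log\log N)}$ for large $N$.

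Consider the real vectors, indexed by sequences, that dominate $\big(\log(\mathrm{CTW}(x)/Q(x))\big)_x$ for some $R$-local $Q$ with positive probabilities. They form a convex set, because averaging next-symbol distributions preserves locality and $-\log$ is convex. By Theorem 2, this set is disjoint from the set of vectors whose coordinates are all less than $B$. A separating hyperplane has a nonnegative normal vector. Normalizing that vector gives the required distribution. ∎

### B.3 The Three-Layer Construction

*Proof of Theorem 3.* **Regret.** Every cell is either the root or a child of a string of length less than $D$ that occurs at least $\sqrt N$ times as a context. So at most $1+AD\sqrt N$ cells are used. By (1), in each cell the predictor loses at most $O(A\log N)$ more than the best fixed distribution for that cell.

Fix a competing tree with at most $S$ leaves. If a cell has one of its leaves as a suffix, the tree uses a fixed distribution in that cell. Every other cell is one of fewer than $S$ internal nodes of the tree. Such a cell has length less than $D$, so it is used at most $\lceil\sqrt N\rceil$ times, and its best fixed distribution loses at most $\lceil\sqrt N\rceil\log A$. Adding these contributions gives the bound.

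**Construction.** Let $l_t$ be the length of the cell at time $t$. Layer 1 copies the previous $D+1$ symbols. Layer 2 contains the statistics heads of Zhou et al. (2026), which yield the totals $|n_{i,s_{i,l}}|$ at position $i$, and hence $l_i$.

Add one more head to layer 2 for each $0\le l<D$. At position $i$, it attends uniformly to the positions $j\le i$ with $s_{j-1,l}=s_{i-1,l}$, and its value is the one-hot vector of $x_{j-l-1}$. Its output at coordinate $x_{i-l-1}$ is
$$\frac{|n_{i-1,s_{i-1,l+1}}|+1}{|n_{i-1,s_{i-1,l}}|+1}.$$
The denominator for $l=0$ equals $i$. So the FF layer recovers all these totals, computes $l_{i-1}$, and stores the one-hot vector of $x_i$ in a block indexed by $l_{i-1}$.

In layer 3, head $l$ at position $t$ attends uniformly to the positions $i\le t$ with $s_{i-1,l}=s_{t,l}$, and reads block $l$. Multiplying its output by $|n_{t,s_{t,l}}|$ gives the counts of the symbols predicted so far in the cell $s_{t,l}$. This remains correct for an unseen suffix, since the multiplier is then zero. The last FF layer applies the KT rule to these counts for $l=l_t$. ∎
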